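\documentclass[12pt, conference, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,graphicx,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{cor}{Corollary}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{One-pass decoding with logarithmic working memory for zero-error non-adaptive group testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
In non-adaptive group testing, up to $d$ defective items among $N$ items must be identified from pooled tests that are chosen in advance. The tensor product scheme of Bui et al.\ does this without error while reading the outcomes once and keeping only $O(\log N)$ bits, but it uses $O(d^2\log^2 N)$ tests instead of $O(d^2\log N)$. We ask whether the extra factor is the price of the small memory, and we show that it is not. We give a random construction with $O(d^2\log N)$ tests for which, with high probability, a deterministic one-pass decoder identifies \emph{every} set of at most $d$ defective items. It uses $O(\log N)$ bits of working memory and a short read-only description of the matrix. With no access to the matrix, $O(\log N\log\log N)$ bits suffice. Neither decoder ever reports a non-defective item, however many items are defective. Conversely, for every fixed $d$ and every $N$ beyond a Ramsey-type threshold, a zero-error one-pass decoder with $K\log N$ bits, $K\geq1$, needs $\Omega(d^2\log N/K)$ tests. This holds for every order of the tests, even if the decoder may output a list of $\sqrt N$ items. In this regime the optimal number of tests for logarithmic memory is therefore $\Theta(d^2\log N)$, whereas the known bounds for unrestricted decoders differ by a factor of $\log d$.
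\end{abstract}

\section{Introduction}
\label{sec:intro}

Group testing, which began with Dorfman's work on blood screening~\cite{dorfman}, looks for at most $d$ defective items in a population of $N$. A test is a subset of the items, and its outcome tells whether the subset contains a defective one. We consider the \textit{non-adaptive} setting, in which the tests are fixed beforehand as the rows of a binary measurement matrix. We require \textit{zero error}: one matrix must work for all defective sets.

The first criterion for a scheme is its number of tests. It is known that $O(d^2\min\{\log N,\log_d^2N\})$ tests suffice~\cite{ks,pr} and that $\Omega(d^2\log N/\log d)$ are needed when $d\leq\sqrt N$~\cite{dr,furedi}. The second criterion is the decoding time. Indyk et al.~\cite{inr} and Ngo et al.~\cite{npr} made it polynomial in the number of tests. Cheraghchi and Nakos~\cite{cn} made it nearly linear while keeping the best known number of tests. These decoders build a list of candidates and then filter it, so they hold all defective items at the same time.

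Bui et al.~\cite{bui} took another route, based on the bit tests of~\cite{cm,saffron}; see also~\cite{cr}. They replace each row of a disjunct matrix $\cM$ by a block of $2\log N$ rows, which gives a tensor product $\cM\circledcirc\cS$ with $O(d^2\log^2N)$ tests. Their aim was speed, but their decoder has further virtues. It reads the outcomes once, in order. It keeps $O(\log N)$ bits, which is room for a constant number of item names whatever the value of $d$. It never consults the matrix, and it never reports a non-defective item. A small receiver can therefore list the defective items while the outcomes go by.

This suggests a question that we have not found in the literature: \textit{how many tests does zero-error group testing need if the decoder makes one pass and has room for only a few items?} In particular, is the extra factor $\log N$ of the tensor product necessary?

The closest work that we know concerns error-correcting codes. Gupta et al.~\cite{ggs} showed that an $\ell$-bit message must be encoded into $\Omega(\ell^2/s)$ bits if a one-pass decoder with $s$ bits has to print it in order despite a constant fraction of adversarial errors, and they gave nearly matching codes. Their lower bound erases parts of the stream and relies on the order of the output. In our problem there are no errors, and items may be printed in any order and repeatedly.

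\subsection{Contributions}
\label{sub:contri}

\textbf{Overview:} Our first contribution is a random construction with $O(d^2\log N)$ tests that is decoded in one pass with $O(\log N)$ bits of working memory, given a read-only description of the matrix (Theorem~\ref{thr:main}). A variant needs no description and uses $O(\log N\log\log N)$ bits (Theorem~\ref{thr:blind}). A new kind of matrix is required for this. For $5\leq d\leq N^{1/4}$, every matrix of the form $\cM\circledcirc\cS$ needs $\Omega(d^2\log^2N/\log d)$ tests, whichever decoder is used (Theorem~\ref{thr:tensor}).

Our second contribution is a matching lower bound for fixed $d$ and sufficiently large $N$. A one-pass decoder with $s$ bits needs $\Omega(d^2\log^2N/(s+\log N))$ tests (Theorem~\ref{thr:lower}). For $s=O(\log N)$ this improves the classical bound by the missing factor $\log d$. The bound also holds for decoders that output only a superset of the defective items, and for those it is tight at all memory sizes from $O(\log N)$ to $d\log N$ (Theorem~\ref{thr:list}).

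Several ingredients are borrowed. We search with the splitting tests of Cheraghchi and Nakos~\cite{cn} and of Price and Scarlett~\cite{ps}. We link short pieces of a name along an expander, as in~\cite{glps,lnnt}, and we check each piece with the definite defectives rule~\cite{abj}. Printing one more piece of the output in each round, and replaying one part of the stream from several states, are ideas from~\cite{ggs}. The use of Ramsey's theorem to make an algorithm depend only on relative order goes back to Yao~\cite{yao}. The main new steps are a certificate for one item that is always sound and fails with probability only $O(N^{-3})$, and a sliding argument that makes one short stretch of tests reveal $\Omega(d)$ items.

\textbf{Comparison:} Table~\ref{tbl:cmp} sets these results beside earlier ones. Scheme $\langle\mathbf5\rangle$ saves a factor $\log N$ in tests over $\langle1\rangle$, and a factor of about $d$ in memory over $\langle3\rangle$. Scheme $\langle2\rangle$ is decoded in one pass with far fewer tests than $\langle\mathbf{10}\rangle$ allows. Our lower bound is thus caused by the combination of zero error and small memory.

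\begin{table}[ht]
\centering
\caption{Schemes (top) and lower bounds (bottom). All rows except $\langle2\rangle$ concern all defective sets at once.}
\label{tbl:cmp}
\scalebox{.85}{
\begin{tabular}{|c|l|c|c|c|c|}
\hline
No. & Result & Type or condition & Output & Number of tests & Memory (bits)\\
\hline
$\langle1\rangle$ & Bui et al.~\cite[Cor.~2]{bui} & Nonrandom & Exact & $O(d^2\log^2N)$ & $O(\log N)^{*}$\\
$\langle2\rangle$ & Bui et al.~\cite[Cor.~4]{bui} & Random & Error $\epsilon$ & $O(d\log\frac d\epsilon\log N)$ & $O(\log N)^{*}$\\
$\langle3\rangle$ & \cite[Thm.~3.3]{cn} & Random & Exact & $O(d^2\min\{\log N,\log_d^2N\})$ & $\Omega(d\log\frac Nd)$\\
$\langle4\rangle$ & \cite[Thm.~3.2]{cn} & Random & List of $2d$ & $O(d\log\frac Nd)$ & $\Omega(d\log\frac Nd)$\\
$\langle\mathbf5\rangle$ & \textbf{Theorem~\ref{thr:main}} & Random & Exact & $O(d^2\log N)$ & $O(\log N)$\\
$\langle\mathbf6\rangle$ & \textbf{Theorem~\ref{thr:blind}} & Random & Exact & $O(d^2\log N)$ & $O(\log N\log\log N)^{*}$\\
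$\langle\mathbf7\rangle$ & \textbf{Theorem~\ref{thr:list}} & Random, $K\leq d$ & List of $8d$ & $O(d^2\log N/K)$ & $O(K\log N)$\\
\hline
$\langle8\rangle$ & \cite{dr,furedi} & $d\leq\sqrt N$ & Exact & $\Omega(d^2\log N/\log d)$ & Any\\
$\langle\mathbf9\rangle$ & \textbf{Theorem~\ref{thr:tensor}} & $\cM\circledcirc\cS$, $5\leq d\leq N^{1/4}$ & Exact & $\Omega(d^2\log^2N/\log d)$ & Any\\
$\langle\mathbf{10}\rangle$ & \textbf{Theorem~\ref{thr:lower}} & One pass, $N\geq N_0(d)$ & List of $\sqrt N$ & $\Omega(d^2\log N/K)$ & $K\log N$, $K\geq1$\\
\hline
\multicolumn{6}{l}{$^{*}$The decoder has no access to the matrix.}
\end{tabular}}
\end{table}

\subsection{Outline}

Section~\ref{sec:pre} defines the model and collects known tools. Section~\ref{sec:scheme} gives the constructions and their decoders, and Section~\ref{sec:lower} gives the lower bounds. Section~\ref{sec:eval} compares the two and states their limitations. The last section lists open problems.

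\section{Preliminaries}
\label{sec:pre}

Calligraphic letters denote binary matrices, and $\log$ has base 2. All constants hidden in asymptotic notation are absolute. We use the following notation throughout:
\begin{itemize}
\item $N=2^n\geq64$: number of items. Items are the integers $0,\ldots,N-1$, written with $n$ bits, most significant bit first.
\item $d$: bound on the number of defective items, with $2\leq d\leq N$.
\item $\D$: set of defective items.
\item $\cT$: $T\times N$ measurement matrix. The outcome vector $(y_1,\ldots,y_T)$ is the OR of the columns indexed by $\D$.
\item $I(u)$: interval of the items that begin with the binary string $u$.
\item $[q]=\{0,\ldots,q-1\}$.
\item $\lceil x\rceil_2$: least of the numbers $1,2,4,\ldots$ that is at least $x$.
\end{itemize}

\subsection{One-pass decoders}

\begin{definition}
\label{def:decoder}
A one-pass decoder with $s$ bits has at most $2^s$ states, one of which is initial. It reads $y_1,\ldots,y_T$ in this order. On reading $y_i$, it prints a possibly empty set of items and moves to a new state. Both actions are determined by $i$, $y_i$, and the current state. The decoder is exact if the set of all printed items equals $\D$ whenever $|\D|\leq d$. It has list size $\ell$ if this set contains $\D$ and has at most $\ell$ elements whenever $|\D|\leq d$.
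\end{definition}

The designer chooses the order of the rows. In the lower bound, the actions may be arbitrary functions. In the upper bounds, the decoders are ordinary algorithms, and we count all of their working space.

\subsection{Disjunct matrices and the scheme of Bui et al.}
\label{sub:bui}

A matrix is $d$-disjunct if no column is covered by the OR of at most $d$ other columns. Let $t(d,N)$ be the least number of rows of such a matrix with $N$ columns.

\begin{theorem}[\cite{dr,furedi}]
\label{thr:classical}
If $2\leq d\leq\sqrt N$, then $t(d,N)=\Omega(d^2\log N/\log d)$.
\end{theorem}

The $2n\times N$ matrix $\cS$ has one row for each bit position and bit value, containing the items that have this value at this position. The product $\cM\circledcirc\cS$ has a block for each row of $\cM$, consisting of the intersections of that row with the rows of $\cS$. A block has exactly $n$ positive outcomes if and only if its row of $\cM$ contains exactly one defective item, and then the outcomes spell that item. If $\cM$ is $(d-1)$-disjunct, every defective item is spelled by some block~\cite[Theorem~6]{bui}. Examining the blocks one by one gives an exact one-pass decoder with $O(n)$ bits.

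\subsection{Expander graphs}

For every perfect square $m$, the Margulis--Gabber--Galil graph $\Gamma_m$ is an 8-regular multigraph on $m$ vertices whose second eigenvalue is at most $5\sqrt2$~\cite[Section~8]{hlw}. Its neighbors are given by affine maps modulo $\sqrt m$. By the eigenvalue bound, at least $\frac12(8-5\sqrt2)|X|\geq0.46|X|$ edges leave each set $X$ of at most $m/2$ vertices. We need the following standard consequence.

\begin{lemma}
\label{lem:expander}
After at most $m/100$ vertices are deleted from $\Gamma_m$, some component has more than $m/2$ vertices.
\end{lemma}
\begin{proof}
Otherwise some union $X$ of components satisfies $m/4\leq|X|\leq m/2$. More than $0.1m$ edges leave $X$, and all of them end in deleted vertices. These vertices meet at most $0.08m$ edges.
\end{proof}

\subsection{Hash functions with short seeds}
\label{sub:hash}

All of our hash functions have a range whose size is a power of 2. We regard the tables of a family of hash functions as one binary string $\xi$ of length $P=N^{O(1)}$. A \textit{linear event} is the solution set of a system of linear equations in $\xi$ over $\mathbb F_2$. A list of prescribed collisions is an example. The \textit{measure} of an event is its probability for uniform $\xi$.

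\begin{definition}
\label{def:rare}
For an integer $1\leq K\leq d$, an event is $K$-rare if it is covered by at most $d^{CKn}$ linear events whose measures sum to at most $N^{-3K}$. Here $C$ is an absolute constant, large enough for the counts in Section~\ref{sec:scheme}. Rare means $1$-rare.
\end{definition}

\begin{lemma}
\label{lem:seed}
The string $\xi$ can be generated from a uniform seed of $O(Kn\log d)$ bits so that every $K$-rare event has probability at most $2N^{-3K}$. With read-only access to the seed, each bit of $\xi$ is computed in space $O(n)$ and time $K\cdot\poly(n)$.
\end{lemma}
\begin{proof}
A random string is $\epsilon$-biased~\cite{nn} if $|\mathbb E(-1)^{\langle a,\xi\rangle}|\leq\epsilon$ for all $a\neq0$. For uniform $\alpha,\beta\in\mathbb F_{2^f}$, the bits $\langle\alpha^i,\beta\rangle$, $i\in[P]$, form a $P2^{-f}$-biased string~\cite{aghp}. Choose $f=O(n)$ so that the bias is at most $1/N$. We take $f$ of the form $2\cdot3^j$, for which $X^f+X^{f/2}+1$ is irreducible.

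Let $\xi$ be the XOR of $r=\lceil CK\log d\rceil+3K$ independent strings of this kind. It is $N^{-r}$-biased, and the $r$ terms of a bit can be evaluated one after another. The indicator of a linear event is an average of signed characters, so its probability exceeds its measure by at most $N^{-r}$. A $K$-rare event therefore has probability at most $N^{-3K}+d^{CKn}N^{-r}\leq2N^{-3K}$.
\end{proof}

\section{One-pass decoding scheme}
\label{sec:scheme}

In this section we remove the extra factor $\log N$ while keeping one pass and logarithmic memory.

\begin{theorem}
\label{thr:main}
There are a random $T\times N$ matrix $\cT$ with $T=O(d^2\log N)$, described by $O(d\log d\log N)$ bits, and a deterministic one-pass decoder with the following properties.
\begin{enumerate}[(a)]
\item With probability at least $1-N^{-d-1}$ over $\cT$, the decoder prints exactly $\D$ and reports completion for all $\D$ with $|\D|\leq d$.
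\item For every choice of $\cT$ and every $\D$ of any size, the decoder prints only defective items, in increasing order. If it reports completion, it has printed all of $\D$.
\item With read-only access to the description, the decoder uses $O(\log N)$ bits and time $T\cdot\poly(\log N)$. Each entry of $\cT$ is computed in space $O(\log N)$ and time $\poly(\log N)$.
\end{enumerate}
\end{theorem}

The matrix consists of $O(d)$ rounds of $O(dn)$ tests. The decoder keeps a pointer below which everything has been printed. In each round it searches for the next candidate and then tries to prove that the candidate is defective. Any single round can be defeated by some defective set, but a defeat only leaves the pointer where it was. We make the probability of a defeat so small that no defective set defeats half of the rounds.

\subsection{Finding the next candidates}

We allow $K$ items to be sought at once. Theorem~\ref{thr:main} uses $K=1$.

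\begin{lemma}
\label{lem:search}
Let $1\leq K\leq d$. There are a random matrix with at most $64dn$ rows, given by one seed from Lemma~\ref{lem:seed}, and a one-pass procedure with $O(Kn)$ bits. Given a pointer $a\in[N]$, the procedure returns a pointer $a'$ with $a<a'\leq N$ and a set $F$ of fewer than $2K$ items. They always satisfy
\begin{equation}
\label{eq:search}
\D\cap[a,a')\subseteq F\subseteq[a,a').
\end{equation}
For fixed $a$ and fixed $\D$ with $|\D|\leq d$, the following holds with probability at least $1-4N^{-3K}$: we have $|F\setminus\D|<K$, and either $a'=N$ or $|F\cap\D|\geq K$.
\end{lemma}

\begin{proof}
\textbf{Construction:} For each level $j=1,\ldots,2n$, take a hash function $\phi_j$ from the strings of length $\min\{j,n\}$ to $[\lceil16d\rceil_2]$. Row $(j,\eta)$ contains the items whose prefix of that length is mapped to $\eta$. The rows are ordered lexicographically. A string $u$ \textit{passes} level $j$ if test $(j,\phi_j(u))$ is positive. Prefixes of defective items always pass.

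\textbf{Decoding:} We keep a set $F$ of strings of equal length. Its \textit{trie} is the set of all prefixes of its members. To \textit{cut} means to delete the largest $u\in F$ and to set $a'=\min I(u)$. Initially $a'=N$, and $F$ contains only the empty string.
\begin{enumerate}
\item For $j=1,\ldots,n$, replace each $u\in F$ by $u0$ and $u1$. Delete the strings whose interval lies entirely below $a$ and the strings that fail level $j$. Then cut as long as the trie has more than $7Kn$ nodes.
\item For $j=n+1,\ldots,2n$, delete the strings that fail level $j$.
\item Cut as long as $|F|\geq2K$.
\end{enumerate}

A cut never deletes the only string, so $a'>a$. At all times, each defective item in $[a,a')$ has a prefix in $F$, and each $u\in F$ satisfies $a\leq\max I(u)<a'$. This gives (\ref{eq:search}).

The trie never has more than $21Kn$ nodes. We store it in preorder, with two bits per node that tell which children are present. When a negative outcome $(j,\eta)$ arrives, we traverse the trie and delete the members $u$ with $\phi_j(u)=\eta$. The traversal and the hash evaluations need $O(n)$ further bits.

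\textbf{Probability of success:} Let $z$ be the $K$th smallest defective item in $[a,N)$, or $z=N-1$ if there are fewer than $K$. The \textit{spine} consists of all prefixes of $a$, of $z$, and of the defective items in $[a,z]$. These are at most $K+1$ items. Hence the spine has at most $4Kn$ nodes, and at most $2Kn$ strings outside the spine have their parent on it.

Call a string \textit{inner} if it is not on the spine and its interval meets $[a,z]$. Such an interval contains neither $a$ nor $z$. It therefore lies inside $[a,z]$ and contains no defective item. Call an inner string \textit{alive} if it and all its inner ancestors pass the levels given by their lengths. We consider two bad events.

The first is that at least $3Kn$ inner strings are alive. Put the inner children of the spine in a queue and examine them in turn, appending the children of each string that passes. The first $3Kn$ alive strings are found within $2Kn+6Kn$ examinations. They are determined by the results of these examinations, so they form one of at most $2^{8Kn}$ sets. Each of them collides with the prefix of some defective item. Choosing these items in one of at most $d^{3Kn}$ ways gives a linear event. Its measure is at most $(16d)^{-3Kn}$, because the strings are distinct and none is a prefix of a defective item. The measures sum to at most $2^{8Kn}16^{-3Kn}=N^{-4K}$, so the event is $K$-rare.

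The second is that $K$ non-defective items pass all of the levels $n+1,\ldots,2n$. It is covered by at most $N^Kd^{Kn}$ linear events of measure at most $(16d)^{-Kn}$. It is therefore $K$-rare as well.

Suppose that neither event occurs. Then $|F\setminus\D|<K$. Suppose also that some cut sets $a'\leq z$. Just before this cut, the intervals of all members of $F$ meet $[a,z]$. In Step 1 the trie would then consist of spine nodes and alive strings, fewer than $7Kn$ in total. In Step 3 the set $F$ would consist of at most $K$ defective items and at most $K-1$ others. In neither case is a cut made. Hence $a'>z$, which means that $a'=N$ or $|F\cap\D|\geq K$. Lemma~\ref{lem:seed} gives the stated probability.
\end{proof}

\subsection{Certifying a candidate}

A candidate cannot be printed merely because it has passed $O(n)$ tests: for some defective sets, a non-defective candidate passes them too. A block of $\cM\circledcirc\cS$ would give a proof. However, $O(dn)$ random tests of that kind contain such a block only with constant probability. We obtain failure probability $O(N^{-3})$ by spreading the proof over many small blocks, a constant fraction of which may be lost.

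\begin{lemma}
\label{lem:certify}
There are a random matrix with $O(dn)$ rows, given by three seeds from Lemma~\ref{lem:seed} with $K=1$, and a one-pass procedure with $O(n)$ bits that accepts or declines a given item $x$.
\begin{enumerate}[(a)]
\item For all seeds and every $\D$ of any size, the procedure accepts $x$ only if $x\in\D$.
\item For fixed $\D$ with $|\D|\leq d$ and fixed $x\in\D$, it accepts with probability at least $1-6N^{-3}$.
\end{enumerate}
It inspects $O(n\log n)$ outcomes and, apart from skipping the others, takes time $\poly(n)$.
\end{lemma}

\begin{proof}
\textbf{Construction:} Let $b=\lceil\log n\rceil+20$, and let $m$ be the least perfect square that is at least $1200n/b$. Then $1200n\leq mb\leq4800n$ and $m\leq2^b$. Encode each item $z$ by a Reed--Solomon code over $\mathbb F_{2^b}$ of length $m$ and dimension $\lceil n/b\rceil$. Index its symbols $c_v(z)$ by the vertices $v$ of $\Gamma_m$. Distinct items agree in fewer than $n/b<m/2$ symbols. Set
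\[
G_1=\lceil d/n\rceil_2,\quad d_1=\min\{d,6n\},\quad G_2=\lceil d_1/b\rceil_2,\quad d_2=\min\{d_1,6b\},\quad Q=\lceil2d_2\rceil_2.
\]
Then $G_1d_1\leq12d$ and $G_2d_2\leq12d_1$, so $G_1G_2Q=O(d)$. We use three families of hash functions, each with its own independent seed:
\begin{itemize}
\item a function $g:[N]\to[G_1]$;
\item for each vertex $v$, a \textit{key} function $\kappa_v:[N]\to\{0,1\}^{2b}$, whose first $\log G_2$ bits are denoted by $\bar\kappa_v$;
\item for each vertex $v$ and each $i\in[20b]$, a function $h_{v,i}:\{0,1\}^{19b}\to[Q]$.
\end{itemize}
The \textit{label} $\lambda_v(z)\in\{0,1\}^{19b}$ consists of $\kappa_v(z)$, followed by the keys of $z$ at the eight neighbors of $v$, followed by $c_v(z)$. Row $(v,\alpha,\beta,i,\eta)$ contains the items $z$ with
\[
g(z)=\alpha,\qquad\bar\kappa_v(z)=\beta,\qquad h_{v,i}(\lambda_v(z))=\eta.
\]
The rows are ordered lexicographically, and there are $20mb\,G_1G_2Q=O(dn)$ of them. Those with the same $(v,\alpha,\beta)$ form a \textit{block} of $20bQ=O(b^2)$ consecutive rows.

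\textbf{Decoding:} For each $v$ in turn, store the outcomes of block $(v,g(x),\bar\kappa_v(x))$. Call $\lambda\in\{0,1\}^{19b}$ \textit{possible} if the tests $(i,h_{v,i}(\lambda))$ of this block are positive for all $i$. Mark $v$ as \textit{confirmed} if both of the following hold:
\begin{enumerate}[(i)]
\item $\lambda_v(x)$ is possible, and for some $i$ no other possible string has the same value under $h_{v,i}$;
\item no possible string other than $\lambda_v(x)$ begins with $\kappa_v(x)$.
\end{enumerate}
Accept if the confirmed vertices induce a component with more than $m/2$ vertices.

The conditions are checked by running through the $2^{19b}=\poly(n)$ strings. We hold one block at a time, together with $O(m)$ bits for marking vertices and components. The memory is therefore $O(b^2+m+n)=O(n)$. The number of inspected outcomes is $O(mb^2)=O(n\log n)$.

\textbf{Proof of (a):} Let
\[
\D^*=\{z\in\D:g(z)=g(x)\},\qquad\D_v=\{z\in\D^*:\bar\kappa_v(z)=\bar\kappa_v(x)\}.
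\]
The block stored for $v$ involves exactly the defective items in $\D_v$, and their labels are possible. Suppose that $x$ is accepted, and take a vertex $v$ of the large component. The test singled out in (i) is positive, so it contains some $z\in\D_v$. The label of $z$ is possible, and hence $\lambda_v(z)=\lambda_v(x)$.

Let $v'$ be a confirmed neighbor of $v$. The equality of the labels gives $\kappa_{v'}(z)=\kappa_{v'}(x)$. Thus $z\in\D_{v'}$, and (ii) gives $\lambda_{v'}(z)=\lambda_{v'}(x)$. Repeating this step, we find that the same item $z$ has the labels of $x$ on the whole component. The codewords of $z$ and $x$ then agree in more than $m/2$ symbols, so $x=z\in\D$.

\textbf{Proof of (b):} We expose the three seeds in order. If $|\D^*|>d_1$, then $6n$ other defective items collide with $x$ under $g$. This event is covered by at most $\binom d{6n}$ linear events of total measure at most
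\begin{equation}
\label{eq:load}
\binom d{6n}G_1^{-6n}\leq\left(\frac{\mathrm ed}{6nG_1}\right)^{6n}\leq2^{-6n}.
\end{equation}
It is therefore rare. Fix $g$ with $|\D^*|\leq d_1$.

Call $v$ \textit{crowded} if $|\D_v|>d_2$ or if another item of $\D^*$ has the key $\kappa_v(x)$. The first case is bounded as in (\ref{eq:load}). Thus being crowded is covered by $d^{O(b)}$ linear events in the table of $\kappa_v$, of total measure at most $2^{-6b}+d_12^{-2b}\leq2^{-b}$. Let $\mu=\lceil m/200\rceil$. Different vertices have disjoint tables, so measures multiply. The event that at least $\mu$ vertices are crowded is covered by $\binom m\mu d^{O(b\mu)}=d^{O(n)}$ linear events of total measure at most
\begin{equation}
\label{eq:many}
\binom m\mu2^{-b\mu}\leq(200\mathrm e\cdot2^{-b})^\mu\leq2^{-b\mu/2}\leq2^{-mb/400}\leq N^{-3}.
\end{equation}
It is therefore rare. Fix keys for which fewer than $\mu$ vertices are crowded. All labels are now fixed.

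For a vertex $v$ that is not crowded, let $A_v=\{\lambda_v(z):z\in\D_v\}$, so that $|A_v|\leq d_2$. Call $v$ \textit{ambiguous} if some $\lambda\in\{0,1\}^{19b}$ collides under every $h_{v,i}$ with a member of $A_v\setminus\{\lambda\}$, where the member may depend on $i$. This event is covered by at most $2^{19b}d_2^{20b}$ linear events of measure $Q^{-20b}$. Their total measure is at most $2^{-b}$. By (\ref{eq:many}) again, it is rare that at least $\mu$ vertices are ambiguous.

Suppose that $v$ is neither crowded nor ambiguous. Then the possible strings are exactly the members of $A_v$. Condition (i) holds because otherwise $\lambda=\lambda_v(x)$ would make $v$ ambiguous. Condition (ii) holds because $v$ is not crowded. Outside three rare events, at most $2(\mu-1)<m/100$ vertices are therefore unconfirmed, and $x$ is accepted by Lemma~\ref{lem:expander}. Each of the three events has conditional probability at most $2N^{-3}$ by Lemma~\ref{lem:seed}.
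\end{proof}

\subsection{Combining the rounds}

\begin{proof}[Proof of Theorem~\ref{thr:main}]
\textbf{Construction:} Stack $2(d+1)$ rounds. Each consists of the matrix of Lemma~\ref{lem:search} with $K=1$, followed by the matrix of Lemma~\ref{lem:certify}. All seeds are independent. There are $O(d^2n)$ rows and $O(dn\log d)$ seed bits.

\textbf{Decoding:} Start with $a=0$. In each round with $a<N$, run the search to obtain $a'$ and $F$, where $|F|\leq1$.
\begin{itemize}
\item If $F$ is empty, set $a=a'$.
\item If $F=\{x\}$ and the certification accepts $x$, print $x$ and set $a=a'$.
\item Otherwise leave $a$ unchanged.
\end{itemize}
Report completion when $a=N$.

By (\ref{eq:search}) and Lemma~\ref{lem:certify}(a), the set printed so far is always $\D\cap[0,a)$. This proves (b). Part (c) follows from Lemmas~\ref{lem:seed}--\ref{lem:certify}, since only the pointer and a position counter pass from one round to the next.

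For (a), fix $\D$ with $|\D|\leq d$. Call a round successful if it prints an item or ends with $a=N$. Conditioned on all earlier rounds, a round fails with probability at most $4N^{-3}+6N^{-3}$. Here we use that the candidate $x$ does not depend on the seeds of its certification. At most $d$ items are printed, so $d+1$ successful rounds force $a=N$. If the decoder does not finish, then at least $d+1$ rounds fail. This has probability at most
\[
2^{2(d+1)}\left(10N^{-3}\right)^{d+1}\leq N^{-2(d+1)},
\]
because $N\geq64$. A union bound over the at most $N^{d+1}$ sets $\D$ completes the proof.
\end{proof}

\subsection{Case of a decoder without access to the matrix}

The decoder of Section~\ref{sub:bui} does not need to know $\cM$. We recover this property by sending the seeds through the outcomes.

\begin{theorem}
\label{thr:blind}
There are a random matrix with $O(d^2\log N)$ rows and a deterministic one-pass decoder that is given only $d$, $N$, and the outcomes, and that uses $O(\log N\log\log N)$ bits. It satisfies Theorem~\ref{thr:main}(b), and it is exact with probability at least $1-1/N$ over the matrix. The memory is $O(\log N)$ if $d=O(1)$ or if $d\geq(\log N)^{c}$, where $c$ is an absolute constant.
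\end{theorem}

\begin{proof}
Begin with an all-one row. If its outcome is negative, report completion. Otherwise all-one rows are positive and all-zero rows are negative, so such rows can spell any fixed string. Before each round of Theorem~\ref{thr:main}, spell its $O(n\log d)$ seed bits, and let the decoder store them for that round. This adds $O(dn\log d)$ rows, and the memory is $O(n\log d)$. The theorem follows for $d<n^c$.

For larger $d$ we do not store the seeds. Let $B$ be the largest power of 2 that is at most $\sqrt d$. Divide each search level into $B$ \textit{segments} according to the first $\log B$ bits of $\eta$. Before a segment, the decoder lists the values $\phi_j(u)$, $u\in F$, that lie in it. During the segment it records their outcomes, and afterwards it updates $F$. Likewise, before the rows of a vertex $v$ it computes the address of the required block, and after them it decides whether $v$ is confirmed.

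Each of these computations takes at most $n^\tau$ steps for an absolute constant $\tau$. For each one, insert $n^\tau$ copies of the seeds of the round, so that every step can fetch a seed bit from a new copy. The seeds of a round have $O(n^2)$ bits, and a round has $O(n\sqrt d)$ such computations. We add $O(n^{\tau+3}\sqrt d)$ rows per round, which is $O(dn)$ for $d\geq n^c$ with $c=2\tau+4$.

It remains to bound the lists. Let $w=\lceil46n/\log B\rceil$. A list of $w$ hash values takes $O(w\log d)=O(n)$ bits. The decoder halts without reporting completion if more than $w$ members of $F$ fall into one segment. In that case there are $w+1$ strings in one segment whose trie has at most $21n$ nodes. By the preorder encoding, there are at most $2^{42n}$ such sets of strings. For each set and each of the $2n$ levels, falling into one segment is a linear event of measure $B^{-w}\leq2^{-46n}$. The union of these events is rare and does not depend on $\D$. The total probability of failure is at most $N^{-d-1}+4(d+1)N^{-3}\leq1/N$.
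\end{proof}

\subsection{Case of list decoding}

If a short superset of $\D$ is enough, as in two-stage testing, more memory reduces the number of tests.

\begin{theorem}
\label{thr:list}
For every integer $1\leq K\leq d$, there are a random matrix with at most $256d^2\log N/K$ rows and a one-pass decoder with $O(K\log N)$ bits and read-only access to the seeds. With probability at least $1-N^{-d-1}$, the decoder has list size $8d$.
\end{theorem}

\begin{proof}
Let $\rho=\lfloor d/K\rfloor+1$, so that $d+1\leq K\rho\leq2d$. Stack $2\rho$ independent matrices from Lemma~\ref{lem:search}. Start with $a=0$. In each round with $a<N$, print $F$ and set $a=a'$. Fewer than $4K\rho\leq8d$ items are printed, and they include $\D\cap[0,a)$.

Call a round successful if it prints at least $K$ defective items or ends with $a=N$. Then $\rho$ successful rounds force $a=N$. For fixed $\D$, at least $\rho$ rounds fail with probability at most $2^{2\rho}(4N^{-3K})^\rho\leq N^{-2(d+1)}$. Take a union bound over $\D$.
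\end{proof}

\section{Lower bounds on the number of tests}
\label{sec:lower}

\subsection{Case of tensor products}

We first show that neither a better matrix $\cM$ nor a better decoder removes the second factor $\log N$ from $\cM\circledcirc\cS$.

\begin{theorem}
\label{thr:tensor}
Let $5\leq d\leq N^{1/4}$, and let $\cM$ be any $t\times N$ matrix. If distinct sets of at most $d$ items have distinct outcomes under $\cM\circledcirc\cS$, then $\cM\circledcirc\cS$ has $\Omega(d^2\log^2N/\log d)$ rows.
\end{theorem}

\begin{proof}
Let $d'=\lfloor(d-1)/2\rfloor$ and $N'=2^{\lfloor n/2\rfloor-1}$. Then $2\leq d'\leq\sqrt{N'}$. The product has $2nt$ rows, so by Theorem~\ref{thr:classical} it suffices to prove $t\geq t(d',N')$. Suppose that this fails.

Split each name into its first $\lfloor n/2\rfloor$ bits and the rest. A \textit{line} is the set of all items with a given first part, or with a given second part. Each line has at least $2N'$ items. Call an item \textit{exposed} in a line if its column of $\cM$ is not covered by at most $d'$ other columns from that line. The exposed items of a line form a $d'$-disjunct matrix, so there are fewer than $N'$ of them. Thus fewer than half of the items of each line are exposed, and some item $x$ is exposed in neither of its two lines.

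Let $\mathbb A$ and $\mathbb B$ be sets that cover $x$ in these lines, where $\mathbb A$ shares the first part of $x$ and $\mathbb B$ shares the second. Consider a row of the product that contains $x$. It comes from a row of $\cM$ that contains $x$ and from one bit position. It contains an item of $\mathbb A$ if the position is in the first part, and an item of $\mathbb B$ otherwise. Hence $\mathbb A\cup\mathbb B$ and $\mathbb A\cup\mathbb B\cup\{x\}$ have the same outcomes. Both sets have at most $d$ items, which is a contradiction.
\end{proof}

\subsection{General case}

We now allow any matrix. A uniformly random defective set is not a hard instance, as $\langle2\rangle$ in Table~\ref{tbl:cmp} shows. We instead find many sets on which the time at which an item is printed depends only on its rank. Changing the other defective items then changes the ranks, and forces one stretch of tests to reveal many items.

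\begin{theorem}
\label{thr:lower}
For every $d\geq2$ there is an $N_0(d)$ such that the following holds for all $N\geq N_0(d)$ and all $s\geq0$. If a $T\times N$ matrix has a one-pass decoder with $s$ bits and list size $\sqrt N$, then
\[
T\geq\frac{d^2\log^2N}{8000\,(s+\log N)}.
\]
In particular, the bound holds for exact decoders.
\end{theorem}

\begin{proof}
Let $K=1+s/n$. We must show $T\geq d^2n/(8000K)$. Assume $N\geq d^2$. Each outcome vector leads to one list, so $\binom Nd\leq2^T\binom{\lfloor\sqrt N\rfloor}d$. This gives $T\geq dn/2$. Set
\[
u=\lfloor d/3\rfloor,\qquad k=\lceil24K\rceil\leq25K.
\]
If $u<k$, then $d<75K$, and $T\geq dn/2$ already proves the claim. Assume from now on that $u\geq k$. Divide the rows into $L=\lfloor u/k\rfloor$ consecutive \textit{slots}, each with at most $\lceil T/L\rceil$ rows.

\textbf{Fixing the schedule:} Color each set $\{x_1<\cdots<x_d\}$ by the vector $(\sigma_1,\ldots,\sigma_d)$, where $\sigma_i$ is the slot in which $x_i$ is first printed when this set is defective. There are at most $d^d$ colors. Call a set of $2d$ items \textit{homogeneous} if all its $d$-subsets have the same color. By Ramsey's theorem~\cite{ramsey}, there is an $R$, depending only on $d$, such that every set of $R$ items contains a homogeneous set. For $N\geq R$, double counting gives at least $\binom N{2d}/\binom R{2d}\geq(N/R)^{2d}$ homogeneous sets. Hence there is a color $(\sigma_1,\ldots,\sigma_d)$ whose family $\mathbb H$ of homogeneous sets satisfies
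\begin{equation}
\label{eq:family}
\log|\mathbb H|\geq2dn-E,\qquad E=2d\log R+d\log d.
\end{equation}
Since $u\geq kL$, there are a slot $\sigma$ and a set $J\subseteq\{u+1,\ldots,2u\}$ of $k$ ranks such that $\sigma_i=\sigma$ for all $i\in J$.

\textbf{Sliding the defective set:} For $H=\{z_1<\cdots<z_{2d}\}\in\mathbb H$, define
\[
U=\{z_{2u+1},\ldots,z_{3u}\},\qquad\D_j=\{z_{j+1},\ldots,z_{j+d}\}\quad(0\leq j<2u).
\]
Every $\D_j$ is a $d$-subset of $H$ that contains $U$. When $\D_j$ is defective, the decoder prints $z_{j+i}$ during slot $\sigma$ for each $i\in J$.

Let $p\in\{2u+1,\ldots,3u\}$. For each $i\in J$ we have $0<p-i<2u$. Hence $p\in j+J$ for exactly $k$ of the $2u$ shifts $j$. Choose $q=\lceil2u/k\rceil\leq3u/k$ shifts independently and uniformly. Each such $p$ is covered with probability at least $1-1/\mathrm e$. We can therefore fix $q$ shifts that cover a set $P\subseteq\{2u+1,\ldots,3u\}$ with $|P|\geq u/2$. Assign to each $p\in P$ one of these shifts that covers it. None of these choices depends on $H$.

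\textbf{Encoding:} Describe $H\in\mathbb H$ by the following data:
\begin{enumerate}
\item the items $z_p$ with $p\notin P$;
\item the OR of the columns of $U$, restricted to slot $\sigma$;
\item for each of the $q$ shifts $j$, the state in which the decoder enters slot $\sigma$ when $\D_j$ is defective;
\item for each $p\in P$, the rank of $z_p$ among the items printed during slot $\sigma$ under the shift assigned to $p$.
\end{enumerate}
These data determine $H$. Indeed, $\D_j\setminus U$ is known from the first part. The OR of its columns with the second part gives the outcomes of slot $\sigma$ for $\D_j$. With the third part we can run the decoder through this slot, and the fourth part then identifies the missing items.

Each rank in the fourth part takes at most $\sqrt N$ values. Therefore
\[
\log|\mathbb H|\leq(2d-|P|)n+\lceil T/L\rceil+qs+|P|n/2.
\]
We have $|P|\geq u/2$ and $qs\leq(3u/k)Kn\leq un/8$. Together with (\ref{eq:family}), this gives
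\[
\frac TL\geq\frac{un}4-\frac{un}8-E-1\geq\frac{un}{10}
\]
as soon as $N$ exceeds a threshold that depends only on $d$. Finally, $L\geq u/(2k)\geq u/(50K)$ and $u\geq d/4$. Hence $T\geq u^2n/(500K)\geq d^2n/(8000K)$.
\end{proof}

A decoder that makes $p$ passes is a one-pass decoder for $p$ stacked copies of the matrix. The same lower bound therefore holds for $pT$.

\section{Evaluation}
\label{sec:eval}

Let $C_0\geq1$ be an absolute constant such that the decoders of Theorems~\ref{thr:main} and~\ref{thr:list} use at most $C_0\log N$ and $C_0K\log N$ bits. These two theorems and Theorem~\ref{thr:lower} give the following.

\begin{cor}
\label{cor:tight}
Let $d\geq2$ be fixed and let $N$ be sufficiently large in terms of $d$.
\begin{enumerate}[(a)]
\item The least number of tests that admits an exact one-pass decoder with $C_0\log N$ bits is $\Theta(d^2\log N)$.
\item For $1\leq K\leq d$, the least number of tests that admits a one-pass decoder with $C_0K\log N$ bits and list size $8d$ is $\Theta(d^2\log N/K)$.
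\end{enumerate}
The constants do not depend on $d$ or $K$.
\end{cor}

With unrestricted memory, list decoding needs only $O(d\log(N/d))$ tests, far fewer than exact decoding. Corollary~\ref{cor:tight} shows that this saving is paid for in memory. For a one-pass decoder with room for a constant number of items, the two tasks cost the same up to a constant factor.

The results have three limitations. The matrices are sampled at random, although a bad sample can only prevent completion and never causes a wrong answer. The threshold $N_0(d)$ comes from a hypergraph Ramsey number and is of tower type, whereas the constructions work for all $d\leq N$. Finally, the constants and the degree of $\poly(\log N)$ are large. We have run no experiments and claim no practical advantage over~\cite{bui}.

\section{Conclusion}
\label{sec:cls}

The extra factor $\log N$ in the scheme of Bui et al.\ comes from the tensor product and is not forced by small memory. A random matrix with $O(d^2\log N)$ tests can be decoded without error in one pass, using $O(\log N)$ bits of working memory and read-only access to its description. For fixed $d$ and sufficiently large $N$, this number of tests is optimal for such decoders up to an absolute constant.

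\textit{Open problems:} Can Theorem~\ref{thr:main} be achieved by a nonrandom construction in time $\poly(N)$? Does Theorem~\ref{thr:lower} hold when $N$ is polynomial in $d$, where the Kautz--Singleton matrix has only $O(d^2)$ rows? Can the factor $\log\log N$ in Theorem~\ref{thr:blind} be removed for all $d$?

\end{document}
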